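# The Domino Law for Estimation-of-Distribution Algorithms: Convergence, Shielding, and Genetic Drift on Every Linear Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Univariate estimation-of-distribution algorithms (EDAs) do not treat all linear functions alike. Droste showed in 2006 that the compact genetic algorithm (cGA) with step size $1/K$ needs between $\Omega(K\sqrt n)$ and $O(Kn)$ evaluations, and that both extremes occur. This left two questions open: (i) where does a given weight vector lie in this range, and (ii) how large a population does it require? We answer both up to constant factors, for the cGA and also for UMDA and PBIL with a constant selection ratio. Let $n_j$ be the number of weights in $[2^j,2^{j+1})$, let $\Lambda=\sum_j\sqrt{n_j}$, and let $N$ be the effective population size. The following hold with high probability for the algorithms without margins. First, if $N\ge C\Lambda\ln n$, the optimum is found in $O(N\Lambda)$ evaluations (**Theorem 1**). Second, this bound is tight for every weight vector and every such polynomial $N$ (**Theorem 2**). Third, if $N\le c\Lambda\ln n$, the optimum is never found (**Theorem 3**). The best achievable runtime on each linear function is therefore $\Theta(\Lambda^2\log n)$. The first two results extend to UMDA and PBIL with standard margins under sufficiently strong selection.

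## 1 Introduction

A univariate EDA keeps one frequency per bit, samples a group of strings, and moves the frequencies toward the better members of the group. The standard examples are the cGA (Harik et al., 1999), the univariate marginal distribution algorithm (UMDA; Mühlenbein and Paaß, 1996), and population-based incremental learning (PBIL; Baluja, 1994). Linear functions $f(x)=\sum_i w_ix_i$ are the basic test class for these algorithms, since their bits contribute independently.

The (1+1) evolutionary algorithm takes $\Theta(n\log n)$ steps on all linear functions (Droste et al., 2002). The cGA behaves differently. It takes $\Theta(K\sqrt n)$ steps on OneMax, where $w_i=1$, and $\Theta(Kn)$ on BinVal, where $w_i=2^i$ (Droste, 2006). The cause is *domino convergence*: light bits wait for heavy ones. Later work has concentrated on these two functions, and three questions remain.

**(Q1)** How does the runtime depend on the weights, and what bound holds for UMDA and PBIL on the whole class?

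**(Q2)** How much waiting does an arbitrary weight vector force?

**(Q3)** Which population size keeps the waiting bits from being lost by chance?

Our starting point comes from reinforcement fine-tuning. Adams et al. (2026) study group-relative updates under a composite reward $\sum_k w_kR_k$. They write its normalized advantage as a combination of the components' own advantages, with coefficients $w_k\sigma_k/\sigma$. Here $\sigma_k$ and $\sigma$ are the standard deviations of component $k$ and of the total. For independent components, the squared coefficients sum to one, so the components share a fixed budget of selection.

We treat each dyadic class of weights as one component. Heuristically, $\sigma_k$ falls at a rate proportional to its coefficient, and few classes have a large coefficient at once. This suggests that the runtime is proportional to the initial value of $\sum_k\sigma_k$, which is $\Lambda/2$. We prove that it is. Our contributions are:

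- We introduce the **domino length** $\Lambda$ of a weight vector (Section 3).
- We prove an **upper bound** $O(N\Lambda)$ for all three algorithms (Theorem 1). It improves Droste's general bound whenever $\Lambda=o(n)$.
- We prove a **matching lower bound for each weight vector** (Theorem 2).
- We locate the **critical population size** at $\Theta(\Lambda\log n)$ (Theorem 3). For the cGA on BinVal, this closes the gap between $\Omega(n^2)$ and $O(n^2\log n)$ left by Witt (2018).

## 2 Related Work

**Runtime Analysis of EDAs.** Droste (2006) and Witt (2018) are the closest earlier works. Droste analyzed the cGA without margins on all linear functions. Witt proved $\Theta(Kn)$ on BinVal for polynomial $K=\Omega(n\log n)$, and $\Omega(n^2)$ for every $K$. On OneMax, tight bounds for large populations are known for the cGA (Sudholt and Witt, 2019) and UMDA (Witt, 2019; Dang et al., 2019; Krejca and Witt, 2020). On BinVal, UMDA and PBIL with margins and $\lambda$ samples per generation satisfy $O(n\lambda\log\lambda+n^2)$ (Dang et al., 2019; Lehre and Nguyen, 2018). Recent papers treat dynamic and multi-valued versions of the same two functions (Florescu et al., 2024; Hamano et al., 2024; Krejca and Witt, 2026). We know of no published bound that is tight for arbitrary weights.

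**Domino Convergence and Genetic Drift.** Approximate models predicted $\sqrt n$ generations for equal weights (Mühlenbein and Schlierkamp-Voosen, 1993) and $n$ generations for exponential weights (Thierens et al., 1998). Our formula contains both. Doerr and Zheng (2020) quantified the random fluctuation of a single frequency, known as genetic drift, and our Lemma 1(b) is a bound of their type. Sudholt and Witt (2019) identified the scale $\sqrt n\log n$ for OneMax. The entropy test function in our last proof is classical in population genetics (Ewens, 2004).

**Group-Relative Updates.** Adams et al. (2026) and Liu et al. (2026) compare joint with per-component reward normalization. The cGA and PBIL are natural-gradient methods for product distributions (Ollivier et al., 2017). With two samples, normalized advantages are $\pm1$ apart from ties, and the resulting natural-gradient step is the cGA step. We use the decomposition idea of Adams et al., but none of their theorems.

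**Anti-Concentration.** Our lower bounds use the antichain argument of Erdős (1945) and the reduction to fair coins behind the Kolmogorov–Rogozin inequality (Rogozin, 1961). We combine them with a geometric gain across weight scales. Grouping bits by the size of their weights also appears in Doerr and Goldberg (2013).

## 3 Theoretical Framework

### 3.1 Preliminaries and Notation

We maximize $f(x)=\sum_{i=1}^nw_ix_i$ over $\{0,1\}^n$, with nonzero real weights. The algorithms treat 0 and 1 symmetrically, so we assume $w_i>0$. Put $Z_i=1-x_i$ and call $L=\sum_iw_iZ_i$ the *loss*. The frequencies are $p_i=\Pr(x_i=1)$, and $q_i=1-p_i$. The *runtime* is the number of evaluations until the optimum is first sampled.

### 3.2 Group-Relative EDAs

**Definition 1 (Algorithms).** Start with all $p_i(0)=1/2$. In generation $t$, draw $\lambda$ independent strings from the product distribution $p(t)$. Let $S$ index the $\mu$ strings of smallest loss, breaking ties by independent uniform keys, and let $\bar x_S$ be their average. Set
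$$p(t+1)=p(t)+\Delta(t),\qquad \Delta(t)=\rho\,(\bar x_S-b).$$

- **PBIL** has baseline $b=p(t)$ and $\rho\in(0,1]$.
- **UMDA** is PBIL with $\rho=1$.
- The **cGA** has $\lambda=2$, $\mu=1$ and $\rho=2/K$ with $K$ even. Its baseline $b$ is the average of the two strings.

The *effective population size* is $N=\lambda/\rho$. It equals $K$ for the cGA and $\lambda$ for UMDA. An algorithm *with margins* also clips each frequency to $[1/n,1-1/n]$ after every update.

### 3.3 Domino Length

**Definition 2 (Domino Length).** The *classes* of $w$ are the sets $B_j=\{i:2^j\le w_i<2^{j+1}\}$ for $j\in\mathbb Z$. The domino length is
$$\Lambda=\Lambda(w)=\sum_j\sqrt{|B_j|}.$$

Always $\sqrt n\le\Lambda\le n$. OneMax and BinVal attain the two ends.

## 4 Main Results

The sketches below are for orientation. Complete proofs are in Appendix A.

### 4.1 Assumptions

**Assumption 1 (Selection Ratio).** There is a fixed $\kappa>0$ with $\kappa\le\mu/\lambda\le1-\kappa$.

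This is assumed throughout, and the cGA satisfies it automatically. The weights and parameters may otherwise depend on $n$ arbitrarily. Positive constants $c,C,c_1,\dots$ depend only on $\kappa$, and unnumbered ones may change between occurrences. *With high probability* (whp) means with probability $1-o(1)$ as $n\to\infty$.

### 4.2 Convergence on Every Linear Function

**Theorem 1 (Upper Bound).** *There are constants $C,C'$ such that, if $N\ge C\Lambda\ln n$, each algorithm without margins has runtime at most $C'N\Lambda$ whp. The same holds for UMDA and PBIL with margins if $\mu/\lambda\le\kappa_0$, where $\kappa_0>0$ is an absolute constant.*

*Proof Sketch.* **Step 1 (Potential).** Let $Q_j=\sum_{i\in B_j}q_i$. We use a smoothed version of $\sum_j\sqrt{Q_j}$, which starts below $\Lambda$.

**Step 2 (Selection Budget).** Truncate the weights at the scale on which the loss currently fluctuates. Selection reduces the truncated loss by a constant multiple of that scale.

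**Step 3 (Decomposition).** However this gain is shared among the classes, it lowers the potential by $\Omega(\rho)$.

### 4.3 The Domino Lower Bound

**Theorem 2 (Lower Bound).** *There is a constant $c_1$ such that, if $N/\Lambda\to\infty$, each algorithm has runtime at least $\min\{c_1N\Lambda,\ e^{\Lambda/20}\}$ whp. This holds with or without margins.*

*Proof Sketch.* **Step 1 (Shielding).** An undecided class of size $k$ limits the selection on each lighter bit to $O(k^{-1/2})$. Further undecided classes in between reduce it geometrically.

**Step 2 (Schedule).** Allot about $\varepsilon\sqrt{|B_j|}/\rho$ generations to each class, heaviest first. The selection that a bit receives before its deadline is a geometric series of sum $O(\varepsilon)$. So the bit is still undecided at that deadline.

**Remark 1.** Since $\Lambda\ge\sqrt n$, the runtime is $\Theta(N\Lambda)$ in the setting of Theorem 1 for all polynomial $N$. Some cap is needed for very large $N$, since random sampling alone succeeds in about $2^n$ evaluations.

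### 4.4 The Critical Population Size

**Theorem 3 (Failure Below the Threshold).** *There is a constant $c_2$ such that, if $N\le c_2\Lambda\ln n$, then whp each algorithm without margins never samples the optimum.*

*Proof Sketch.* **Step 1 (Small Populations).** For $N\le n^{1/3}$, a union bound over all sequences of selections shows that some bit is lost.

**Step 2 (A Rare Excursion).** For larger $N$, the lightest $n^{1/6}$ bits are shielded and move almost independently. One of their frequencies falls below $(\ln n)^{-4}$.

**Step 3 (Extinction).** That frequency dies out before selection reaches its bit.

**Corollary 1 (Optimal Runtime).** *Without margins, each algorithm has runtime $O(\Lambda^2\log n)$ whp for a suitable $N$. For every choice of parameters, its runtime is $\Omega(\Lambda^2\log n)$ whp.*

*Proof.* The upper bound is Theorem 1 with $N=\Theta(\Lambda\ln n)$. For the lower bound, apply Theorem 3 when $N\le c_2\Lambda\ln n$ and Theorem 2 otherwise. ∎

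## 5 Worked Examples

The table gives orders of growth for the algorithms without margins. Its entries follow from the theorems by counting class sizes. No simulations are involved.

| Weights | $\Lambda$ | Critical $N$ | Optimal runtime |
|---|---|---|---|
| $w_i=i^a$, fixed $a\ge0$ | $\sqrt n$ | $\sqrt n\log n$ | $n\log n$ |
| $w_i=n^{i/n}$ | $\sqrt{n\log n}$ | $\sqrt n\log^{3/2}n$ | $n\log^2n$ |
| $w_i=(1+\varepsilon)^i$, $1/n\le\varepsilon\le1$ | $\sqrt\varepsilon\,n$ | $\sqrt\varepsilon\,n\log n$ | $\varepsilon n^2\log n$ |
| BinVal | $n$ | $n\log n$ | $n^2\log n$ |

The third row shows that every order between $n\log n$ and $n^2\log n$ occurs. Cauchy–Schwarz gives $\Lambda^2\le n\,(2+\log_2(w_{\max}/w_{\min}))$. Hence every function with a polynomial weight ratio can be solved in $O(n\log^2n)$ evaluations. The second row shows that this is tight.

## 6 Discussion

**Practical Guidelines.** The population should scale with $\Lambda\log n$. Above that size, the cost grows linearly in $N$. Below it, an algorithm without margins fails. Only the histogram of the logarithms of the weights matters, and arithmetic relations among the weights affect only constants.

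**Limitations.** We do not determine the constants or allow $\mu/\lambda\to0$. With margins, a lost bit can recover, and we make no claim about the optimal runtime in that setting. Theorem 1 does not cover the cGA with margins.

## 7 Conclusion

Splitting a linear function into dyadic components gives one statistic, $\Lambda$, that governs the three classical univariate EDAs. Without margins, their critical population size is $\Theta(\Lambda\log n)$. Above it, their runtime is $\Theta(N\Lambda)$ for polynomial $N$. This places every linear function within the range that Droste identified.

## Appendix A Complete Proofs

We take $n$ large and let the algorithm continue after it samples the optimum. Expectations for one generation are conditional on the current frequencies. For a statistic $Y$ of a string, $Y^s$ is its value on string $s$, and $\bar Y_S$ is its average over $S$. Define
$$d_i=\mathbb E\,\bar x_{S,i}-p_i,\qquad M_i(t)=\sum_{t'<t}\big(\Delta_i(t')-\rho d_i(t')\big),\qquad \operatorname{conc}(X;a)=\sup_y\Pr(y\le X\le y+a).$$
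Since $\mathbb Eb=p$, we have $\mathbb E\Delta_i=\rho d_i$, so $M_i$ is a martingale.

We use two elementary facts repeatedly. Adding an independent summand cannot increase $\operatorname{conc}$. Changing one string, or only its loss, changes the selected strings by at most one exchange.

We also use two standard inequalities for a function $X$ of $\lambda$ independent inputs (Boucheron et al., 2013).

- *Bounded differences.* If each input affects $X$ by at most $a$, then $\mathbb Ee^{z(X-\mathbb EX)}\le e^{z^2\lambda a^2/8}$ for all real $z$.
- *Efron–Stein.* If $X_s$ does not depend on input $s$, then $\operatorname{Var}X\le\sum_s\mathbb E(X-X_s)^2$.

**Lemma 1 (One Generation).**

(a) $0\le d_i\le\kappa^{-1}p_i\operatorname{conc}(L-w_iZ_i;w_i)$.

(b) $\mathbb Ee^{z(\Delta_i-\rho d_i)}\le e^{Cz^2\rho/N}$ *for all real $z$. Consequently,*
$$\Pr\Big(\max_{t\le T}|M_i(t)|>1/8\Big)\le2e^{-cN/(\rho T)}.\tag{1}$$

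(c) *For real coefficients $a_i$, we have* $\operatorname{Var}\sum_ia_i\Delta_i\le C\rho^2\lambda^{-1/2}\sum_ia_i^2q_i$.

*Proof.* (a) Let $A(y)$ be $\lambda/\mu$ times the probability that string 1 is selected when assigned loss $y$. Then $A$ is nonincreasing, $0\le A\le1/\kappa$, and $\mathbb EA(L)=1$. With $X=L-w_iZ_i$, exchangeability gives
$$d_i=\operatorname{Cov}(A(L),x_i)=p_iq_i\,\mathbb E[A(X)-A(X+w_i)]=p_iq_i\int_0^{1/\kappa}\Pr\big(A(X)>u\ge A(X+w_i)\big)\,du.$$
For each $u$, the event confines $X$ to an interval of length $w_i$.

(b) One string and its key affect $\Delta_i$ by at most $2\rho/\mu$, so bounded differences gives the first claim. The maximal inequality for the exponential supermartingale gives (1).

(c) Put $W=\sum_ia_i(x_i-p_i)$ and $X=\sum_{s\in S}W^s$. Let $X_s$ be the corresponding sum when string $s$ is deleted before selection. Then $X-X_s=\mathbf 1_{s\in S}(W^s-W^*)$, where $W^*$ belongs to the string of rank $\mu+1$.

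Relative to the sampling distribution, that string has density at most
$$\lambda\max_u\Pr\big(\mathrm{Bin}(\lambda-1,u)=\mu\big)\le C\sqrt\lambda,$$
by Stirling's formula and Assumption 1. Efron–Stein now gives $\operatorname{Var}X\le C\lambda^{3/2}\,\mathbb EW^2$. Multiply by $(\rho/\mu)^2$. For the cGA, where $\lambda=2$, the baseline contributes a further $O(\rho^2\mathbb EW^2)$. ∎

### A.1 Proof of Theorem 1

Fix $\delta>0$, and suppose that all $q_i\le3/4$ and $\sum_iq_i\ge\delta$. By continuity, there is a scale $w_0>0$ such that $u_i=\min\{1,w_i/w_0\}$ satisfies
$$\sum_iq_iu_i^2=\delta.$$
Within a class, the $u_i$ differ by a factor of at most 2. Thus $u_i^2Q_j\le4\delta$ for $i\in B_j$, where $Q_j=\sum_{k\in B_j}q_k$. It follows that
$$u_i^2(\delta+Q_j)\le5\delta.\tag{2}$$

**Lemma 2 (Selection Budget).** *In this situation, let $\Gamma=\sum_iu_id_i$.*

(a) *If $\delta=\kappa^2/4$, then $\Gamma\ge c$.*

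(b) *There are absolute constants $\delta$ and $\kappa_0$ such that $\mu/\lambda\le\kappa_0$ implies $\Gamma\ge3$.*

*Proof.* Rescale so that $w_0=1$. Call $i$ *heavy* if $w_i>1$ and *light* otherwise. Put $h=\sum_{\text{heavy}}q_i$ and $V=\sum_{\text{light}}w_iZ_i$. Then
$$(\delta-h)/4\le\operatorname{Var}V\le\delta-h.$$

**Step 1 (Heavy Bits in (a)).** Condition on string 1 having a zero at a heavy position $i$. Another string $s$ has at least the same loss only if it has a heavy zero or $V^s-V^1>1$. This has probability at most $h+2\operatorname{Var}V\le2\delta$.

Selection of string 1 requires at least $\lambda-\mu\ge\kappa\lambda$ such strings. By Markov's inequality, it has conditional probability at most $2\delta/\kappa$. Therefore $q_i-d_i\le2\delta q_i/\kappa^2=q_i/2$. As all $d_i\ge0$, we get $\Gamma\ge h/2$.

**Step 2 (Light Bits in (a)).** Suppose $h\le\delta/2$. Let $S'$ be the selection made according to $V$, and let $y$ be the $\mu$-th smallest $V^s$. With indices taken cyclically in the last sum,
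$$\frac1\lambda\sum_sV^s-\bar V_{S'}=\frac1{\lambda\mu}\sum_{s\in S',\,r\notin S'}(V^r-V^s)\ge\frac\kappa\mu\sum_s|V^s-y|\ge\frac\kappa{2\lambda}\sum_s|V^s-V^{s+1}|.$$
The difference $V^1-V^2$ has variance $\sigma^2\in[\delta/4,1]$ and fourth moment at most $3\sigma^4+\sigma^2$. Hölder's inequality gives $\mathbb E|V^1-V^2|\ge\sigma^2/2\ge\delta/8$. Hence $\mathbb EV-\mathbb E\bar V_{S'}\ge\kappa\delta/16$.

Only strings with a heavy zero have $L\ne V$, so $\mathbb E|S\triangle S'|\le2\lambda h$. By Cauchy–Schwarz,
$$|\mathbb E\bar V_S-\mathbb E\bar V_{S'}|\le\frac1\mu\,\mathbb E\sum_{s\in S\triangle S'}|V^s-\mathbb EV|\le\frac{\sqrt{2h\delta}}\kappa.$$
Thus $\Gamma\ge\mathbb EV-\mathbb E\bar V_S\ge\kappa\delta/16-\sqrt{2h\delta}/\kappa$. This proves (a) when $h$ is below a small constant. Step 1 covers all other $h$.

**Step 3 (Part (b)).** Let $Y=\sum_iu_iZ_i$. Then $Y\le L$, $\mathbb EY=\mathbb EV+h$, and $\Gamma=\mathbb EY-\mathbb E\bar Y_S$.

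We have $\Pr(V\le\mathbb EY-4)\ge1/(1+\delta)$. For $h\ge5$, this is Cantelli's inequality. For $h<5$, we have $\operatorname{Var}V\ge(\delta-5)/4$, and it follows from the Berry–Esseen theorem once $\delta$ is a large absolute constant.

Independently of $V$, there is no heavy zero with probability at least $e^{-2\delta}$, because $1-q\ge e^{-2q}$ on $[0,3/4]$. So
$$\Pr(L\le\mathbb EY-4)\ge\pi_0:=e^{-2\delta}/(1+\delta).$$
Let $r=\lambda/\mu\ge2/\pi_0$. By Chernoff's bound, at least $\mu$ strings have such a loss, except with probability $e^{-\pi_0\lambda/8}\le e^{-\pi_0r/8}$. When they do, $\bar Y_S\le\mathbb EY-4$. Also $\mathbb E(\bar Y_S-\mathbb EY)^2\le r\delta$. Cauchy–Schwarz on the exceptional event gives
$$\Gamma\ge4\big(1-e^{-\pi_0r/8}\big)-\sqrt{r\delta\, e^{-\pi_0r/8}}.$$
This is at least 3 for all sufficiently large $r$. ∎

*Proof of Theorem 1.* Without margins, take $\delta$ from Lemma 2(a) and put $\beta=0$. With margins, take it from Lemma 2(b) and put $\beta=1$.

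**Step 1 (Drift of the Potential).** Define
$$\Psi=\sum_j\big(\sqrt{\delta+Q_j}-\sqrt\delta\big),\qquad a_i=\frac1{2\sqrt{\delta+Q_j}}\quad(i\in B_j).$$
Then $0\le\Psi\le\Lambda$. Each nonempty class contributes at most $1/4$ to $\sum_ia_i^2q_i$, so this sum is at most $\Lambda$.

With margins, the updated $q_i$ is at least $(1-\rho)/n$ before clipping. Clipping therefore raises it by at most $\rho/n$. By concavity,
$$\Psi(t+1)-\Psi(t)\le R_t-\sum_ia_i(\Delta_i-\rho d_i),\qquad R_t=-\rho\sum_ia_id_i+\frac{\beta\rho}{2\sqrt\delta}.\tag{3}$$
Always $R_t\le C_0\rho$. If all $q_i\le3/4$ and $\sum_iq_i\ge\delta$, then (2) and Lemma 2 give
$$R_t\le-\frac\rho{2\sqrt\delta}\Big(\frac\Gamma{\sqrt5}-\beta\Big)\le-c_0\rho.$$

**Step 2 (Fluctuations).** Let $T=\lceil4\Lambda/(c_0\rho)\rceil$. If $N\ge C\Lambda\ln n$ with $C$ large, (1) shows that whp $|M_i(t)|\le1/8$ for all $i$ and all $t\le T$. On this event, $p_i(t)\ge1/4$ throughout. To see this, start from time 0 or from the last clipping at $1-1/n$. Then $p_i\ge1/2$ at the start, its drift is nonnegative, and its martingale part changes by at most $1/4$.

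By Lemma 1(c), the martingale terms in (3), summed over $t<T$, have variance at most $CT\rho^2\lambda^{-1/2}\Lambda\le C\Lambda^2/\sqrt N$. So whp their sum has absolute value at most $\Lambda$.

**Step 3 (Sampling the Optimum).** Let $T'$ count the generations $t<T$ with $\sum_iq_i<\delta$. On the events of Step 2, summing (3) gives
$$0\le2\Lambda-c_0\rho(T-T')+C_0\rho T'.$$
Since $2\Lambda\le c_0\rho T/2$, we get $T'\ge cT$.

Whenever $\sum_iq_i<\delta$ and all $q_i\le3/4$, the first string is optimal with conditional probability at least $e^{-2\delta}$. The probability that $cT$ such generations occur and all fail is $o(1)$. Finally, $\lambda T=O(N\Lambda)$. ∎

### A.2 Proof of Theorem 2

Call a position *central* if its frequency lies in $[1/4,3/4]$. Put $\varphi=(3/4)^{1/3}$.

**Lemma 3 (Anti-Concentration Across Scales).** *Let $U$ consist of $k\ge0$ central positions of $B_j$ and $r\ge0$ central positions from $r$ distinct lighter classes. Suppose $0<a\le2^{j+1}$, and $a\le2w_i$ for all $i\in U$. Then*
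$$\operatorname{conc}\Big(\sum_{i\in U}w_iZ_i;\,a\Big)\le\frac{C\varphi^r}{\sqrt{k+1}}.$$

*Proof.* Order the $r$ lighter positions by decreasing weight, and keep only the third, the sixth, and so on. Their weights satisfy $y_1<2^j/4$ and $y_{l+1}<y_l/4$. Hence their subset sums lie in $[0,2^j/3)$. The sums of distinct subsets differ by at least $\frac23\min_ly_l>a/4$.

Declare each remaining position of $U$ *free*, independently with probability $1/2$. Generate $Z_i$ by a fair coin if $i$ is free, and by a coin of mean $2q_i-1/2$ otherwise. Condition on the free set and on all non-free values. Suppose $k'$ positions of $B_j$ and $r'$ lighter positions are free.

Fix an interval of length $a/4$. For the total to lie in it, the free part from $B_j$ must lie in a fixed interval of length $a/4+2^j/3<2^j$. The subsets that do so form an antichain. By Sperner's theorem, their probability is at most $2^{-k'}\binom{k'}{\lfloor k'/2\rfloor}\le(k'+1)^{-1/2}$. For each such subset, at most one pattern of the lighter coins works. The conditional probability is therefore at most $(k'+1)^{-1/2}2^{-r'}$.

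The counts $k'$ and $r'$ are independent. We have $\mathbb E(k'+1)^{-1/2}\le\sqrt{2/(k+1)}$ and $\mathbb E2^{-r'}=(3/4)^{\lfloor r/3\rfloor}$. Four intervals of length $a/4$ cover one of length $a$. ∎

Let $I$ consist of the $m=\lceil n^{1/6}\rceil$ lightest positions. Put $w_*=\max_{i\in I}w_i$ and $L^\circ=\sum_{i\notin I}w_iZ_i$. Call a frequency vector *shielded* if at least $\Lambda/4$ positions are central and
$$\operatorname{conc}(L^\circ;w_*)\le C_1/\Lambda.$$

**Lemma 4 (Domino Schedule).** *There are constants $c_1,C_1$ such that, if $\rho T\le c_1\Lambda$ and $\rho T=o(N)$, then whp $p(0),\dots,p(T)$ are all shielded. This holds with or without margins.*

*Proof.* **Step 1 (Discarding Noisy Positions).** For a set $U$ of positions, put $\Lambda(U)=\sum_j\sqrt{|U\cap B_j|}$. This function is subadditive. Let $E$ be the set of positions with $\max_{t\le T}|M_i(t)|>1/8$. By (1) and Jensen's inequality, $\mathbb E\Lambda(E)=o(\Lambda)$. Also $\Lambda(I)\le m=o(\Lambda)$. So whp the set $G$ of positions outside $E\cup I$ has $\Lambda(G)\ge\Lambda/2$.

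Fix a trajectory with this property. The rest of the proof is deterministic. It bounds functions of the frequency vectors on this trajectory, so it does not matter that $G$ depends on the whole run.

**Step 2 (Shielding).** List the nonempty sets $G\cap B_j$ from heavy to light as $G_1,\dots,G_J$, and put $g_k=\sqrt{|G_k|}$. Suppose all positions of $G_k,\dots,G_J$ are central, and let $i\in G_l$ with $l\ge k$. Apply Lemma 3 to $G_k\setminus\{i\}$ together with one position from each of $G_{k+1},\dots,G_{l-1}$. With Lemma 1(a), this gives
$$\operatorname{conc}(L^\circ-w_iZ_i;w_i)\le\frac{C_2\varphi^{l-k}}{g_k},\qquad d_i\le\frac{C_2\varphi^{l-k}}{g_k}.\tag{4}$$

**Step 3 (Deadlines).** Put $\varepsilon=(1-\varphi)/(8C_2)$, $s_0=0$, and $s_l=\varepsilon(g_1+\dots+g_l)$. We claim that all of $G_l$ is central at every time $t\le T$ with $\rho t\le s_l$. We use induction on $t$. The case $t=0$ is clear.

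Let $i\in G_l$ and $0<\rho t\le s_l$. Each real $s\in(0,\rho t)$ lies in some $(s_{k-1},s_k]$ with $k\le l$. By induction, $G_k,\dots,G_J$ are central at time $\lfloor s/\rho\rfloor$. Hence (4) gives
$$\rho\sum_{t'<t}d_i(t')=\int_0^{\rho t}d_i(\lfloor s/\rho\rfloor)\,ds\le\sum_{k\le l}\varepsilon g_k\,\frac{C_2\varphi^{l-k}}{g_k}\le\frac18.$$
Position $i$ was central at all earlier times, so it has not been clipped. Its new frequency is $1/2+\rho\sum_{t'<t}d_i(t')+M_i(t)\in[3/8,3/4]$. This proves the claim.

**Step 4 (Conclusion).** Take $c_1=\varepsilon/4$, so that $\rho T\le s_J/2$. Let $k_0$ be the least index with $s_{k_0}\ge s_J/2$. Then $G_{k_0},\dots,G_J$ stay central up to time $T$, and $\sum_{k\ge k_0}g_k\ge\Lambda/4$. In particular, at least $\Lambda/4$ positions stay central.

Choose $i\in G_J$. Since $w_*\le w_i$, (4) gives $g_k\operatorname{conc}(L^\circ;w_*)\le C_2\varphi^{J-k}$ for every $k\ge k_0$. Summing over $k$ proves the lemma with $C_1=4C_2/(1-\varphi)$. ∎

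*Proof of Theorem 2.* Apply Lemma 4 with $T=\lfloor c_1\Lambda/\rho\rfloor$. Generations $0,\dots,T$ contain at least $c_1N\Lambda$ evaluations. A string drawn from a shielded vector is optimal with probability at most $(3/4)^{\Lambda/4}\le e^{-\Lambda/14}$. A union bound over at most $e^{\Lambda/20}$ strings finishes the proof. ∎

### A.3 Proof of Theorem 3

Put $\zeta=1/(N\ln n)$. It suffices to show that whp some frequency falls below $\zeta$ before the optimum is sampled. For the cGA, such a frequency is 0 and stays 0. For PBIL, it shrinks by the factor $1-\rho$ in each generation until a one is sampled at that position. The probability that this ever happens is at most $\sum_{t\ge0}\lambda\zeta(1-\rho)^t=1/\ln n$.

Call an update of position $i$ *neutral* if the selected set is independent of the bits sampled at $i$. A neutral increment $\xi$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=v\,p_iq_i,\qquad\mathbb E\xi^3\le(\rho/\mu)\,\mathbb E\xi^2.\tag{5}$$
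For PBIL, these are binomial moments with $v=\rho^2/\mu$. For the cGA, $\xi$ is symmetric and $v=\rho^2/2$. In both cases, $\rho/N\le v\le\rho/(\kappa N)$.

**Step 1 (The Case $N\le n^{1/3}$).** Let $T=\lceil2N\ln n/\rho\rceil$, so that $\lambda T=o(n)$. Generate all bits by comparing independent uniform variables with the frequencies. For each fixed sequence of $T$ selected sets, run the update rule with those sets on the same uniform variables. There are at most $2^{\lambda T}=2^{o(n)}$ such runs, and the true run agrees with one of them.

In each fixed run, the positions are independent and symmetric under exchanging 0 and 1. So each string is optimal with probability $2^{-n}$. By (5),
$$\mathbb E[p_i(T)q_i(T)]=(1-v)^T/4\le n^{-2}.$$
Markov's inequality and symmetry give $\Pr(p_i(T)<\zeta)\ge1/4$. The probability that some run samples the optimum, or ends with no frequency below $\zeta$, is thus at most
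$$2^{o(n)}\big(\lambda T2^{-n}+(3/4)^n\big)=o(1).$$

**Step 2 (Setup for $n^{1/3}<N\le c_2\Lambda\ln n$).** Put
$$\theta=\frac{\ln n}{20},\qquad\eta=(\ln n)^{-4},\qquad T=\Big\lceil\frac{512}{v\theta}\Big\rceil.$$
Then $v=O(n^{-1/3})$, $vT=\Theta(1/\ln n)$, and $\rho T\le CN/\ln n$. For small $c_2$, Lemma 4 applies with horizon $2T$. So whp all vectors up to time $2T$ are shielded. Only polynomially many strings are drawn in that period, so whp none of them is optimal.

At a shielded vector, Lemma 1(a) gives $d_i\le Cp_i/\Lambda$ for $i\in I$. Since $\rho\le vN$, a small enough $c_2$ ensures
$$0\le\mathbb E\Delta_i\le v\theta p_i/64\qquad(i\in I).\tag{6}$$
Together with Lemma 1(b), this gives $\mathbb E|\Delta_i|^3=O(v^{3/2})$ and $\mathbb E\Delta_i^4=O(v^2)$. Below, $\tilde O$ hides powers of $\ln n$.

**Step 3 (Near Independence).** Consider a shielded vector. Let $S^\circ$ be the selection according to $L^\circ$, using the same keys. For $i\in I$, write $\Delta_i=\xi_i+e_i$, where $\xi_i$ is the increment computed from $S^\circ$. The $\xi_i$ are neutral. They are independent and centered given $S^\circ$, and hence uncorrelated. Also $|e_i|\le\rho D/\mu$, where $D=|S\setminus S^\circ|$.

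Let $y$ be the $\mu$-th smallest value of $L^\circ$ in the group. Since $0\le L-L^\circ\le mw_*$, every string in $S\setminus S^\circ$ has $L^\circ\in[y,y+mw_*]$. Deleting strings outside $S^\circ$ does not change $y$. So if one or two given strings belong to $S\setminus S^\circ$, their values lie in an interval of length $mw_*$ determined by the other strings. These events have probability at most $\alpha$ and $\alpha^2$ respectively, where $\alpha=mC_1/\Lambda$.

Therefore $\mathbb ED^2\le\lambda\alpha+\lambda^2\alpha^2$. Using $\lambda\le N\le c_2\Lambda\ln n$ and $\Lambda\ge\sqrt n$, we obtain
$$\mathbb Ee_i^2\le Cv(\alpha+\lambda\alpha^2)=\tilde O(vn^{-1/6}),\qquad\mathbb E\Delta_i^2\ge vp_iq_i-\tilde O(vn^{-1/12}).\tag{7}$$

**Step 4 (One Frequency Falls Below $\eta$).** Let $F(p)=e^{-\theta\sqrt{p+\eta}}$ and $\gamma=v\theta^2/128$. On $[0,1]$, the first three derivatives of $F$ are $\tilde O(1)$, and
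$$F'(p)=-\frac{\theta F(p)}{2\sqrt{p+\eta}},\qquad F''(p)\ge\frac{\theta^2F(p)}{4(p+\eta)}.$$
By (6), $F'(p_i)\,\mathbb E\Delta_i\ge-\gamma F(p_i)$. The term $\frac12F''(p_i)\,vp_iq_i$ is nonnegative, and it is at least $2\gamma F(p_i)$ when $\eta\le p_i\le3/4$. Hence, for all $p_i\ge\eta$, Taylor's formula and (7) give
$$\mathbb EF(p_i+\Delta_i)\ge(1+\gamma)F(p_i)-2\gamma F(3/4)-\tilde O(vn^{-1/12}).$$

Let $\sigma$ be the first time at which the vector is not shielded or $\min_{i\in I}p_i<\eta$. Put
$$X_t=\frac1m\sum_{i\in I}F(p_i(t))-2F(3/4).$$
Then $X_t\le1$ always, and $X_0\ge e^{-\theta}=n^{-1/20}$. For $t<\sigma$,
$$\mathbb E[X_{t+1}\mid p(t)]\ge(1+\gamma)X_t-\tilde O(vn^{-1/12}),\qquad\operatorname{Var}(X_{t+1}\mid p(t))=\tilde O(vn^{-1/6}).$$
For the variance bound, write $X_{t+1}-X_t$ as the average over $I$ of $F'(p_i)\xi_i+F'(p_i)e_i+\tilde O(\Delta_i^2)$. The three averages have second moments $\tilde O(v/m)$, $\tilde O(vn^{-1/6})$ and $\tilde O(v^2)$.

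Now consider $(1+\gamma)^{-t}X_t$, stopped at $\min\{\sigma,T\}$. Its accumulated drift is at least $-\tilde O(n^{-1/12})$. Its martingale part has standard deviation $\tilde O(n^{-1/12})$. Both error terms are $o(e^{-\theta})$. By Chebyshev's inequality, outside an event of probability $o(1)$, the condition $\sigma\ge T$ implies
$$X_T\ge\tfrac12e^{-\theta}(1+\gamma)^T\ge\tfrac12e^{-\theta+\gamma T/2}\ge\tfrac12e^{\theta}>1.$$
This is impossible, so whp $\sigma<T$. By Step 2, whp the cause is a position $i\in I$ with $p_i(\sigma)<\eta$.

**Step 5 (Extinction).** Condition on the history up to such a time $\sigma$, and fix such a position $i$. Let $\tau$ be the number of further generations until $p_i\notin[\zeta,1/2]$ or the vector is not shielded, capped at $T$.

By (6), the process $(1+v\theta/64)^{-t}p_i(\sigma+t)$ is a supermartingale up to $\tau$. So $\mathbb Ep_i(\sigma+\tau)\le\eta e^{v\theta T/64}\le C\eta$. This implies
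$$\Pr\big(p_i(\sigma+\tau)>1/2\big)\le C\eta,\qquad\mathbb E\sum_{t<\tau}\rho\,d_i(\sigma+t)\le C\eta.\tag{8}$$

Write $\Delta_i=\xi+\omega$, where $\xi$ is the neutral increment obtained by selecting according to $L-w_iZ_i$. Restoring the term $w_iZ_i$ cannot worsen the rank of a string with $x_i=1$. Hence $\omega$ is a nonnegative integer multiple of $\rho/\mu\ge1/N$, and $\mathbb E\omega=\rho d_i$.

Let $H(y)=y-y\ln y$, with $H(0)=0$. On $[0,1]$, this function is increasing and concave, hence subadditive, and $H''(y)=-1/y$. Since $\max\{p_i,p_i+\xi\}\le2p_i+\xi$,
$$H(p_i+\Delta_i)\le H(p_i+\xi)+H(\omega)\le H(p_i)+H'(p_i)\,\xi-\frac{\xi^2}{2(2p_i+\xi)}+(1+\ln N)\,\omega.$$
For $p_i\in[\zeta,1/2]$, Cauchy–Schwarz and (5) give
$$\mathbb E\frac{\xi^2}{2p_i+\xi}\ge\frac{(\mathbb E\xi^2)^2}{2p_i\,\mathbb E\xi^2+\mathbb E\xi^3}\ge\frac{vp_iq_i}{2p_i+\rho/\mu}\ge\frac{cv}{\ln n},$$
where the last step uses $\rho/\mu\le\zeta\ln n/\kappa$. Optional stopping and (8) now yield
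$$\frac{cv}{\ln n}\,\mathbb E\tau\le H(\eta)+C\eta(1+\ln N)\le C\eta\ln n.$$
Consequently $\Pr(\tau=T)\le C\eta\ln^2n/(vT)=O(1/\ln n)$.

An exit above $1/2$ has probability $o(1)$ by (8). Loss of shielding by time $2T$ has unconditional probability $o(1)$ by Step 2. Thus whp $p_i$ falls below $\zeta$ by time $2T$, and no optimum has been sampled by then. ∎
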